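# Online Simple Knapsack with Unevenly Distorted Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Online Simple Knapsack problem with bounded predictions, an algorithm is told in advance a lower bound on the size of every item, and a factor $r$ by which the actual sizes may exceed these predictions. The best deterministic competitive ratio is about $r$. This model treats all predictions as equally unreliable. We ask how many predictions have to be bad, and how bad, before that ratio is reached. All our results concern deterministic algorithms.

We first give every item its own known error bound. For every list of such bounds, we determine the competitive ratio up to an additive 1. It is $\Theta(\sqrt{rh})$, where $r$ is the largest bound and $h$ is the Hirsch index of the list: the largest integer such that $h$ of the bounds are at least $h$. If the algorithm knows the list but not which bound belongs to which item, a ratio of $c$ grows to at most $\sqrt2\,c+1$, and the factor $\sqrt2$ is optimal.

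If at most $\Gamma\ge1$ unidentified predictions are wrong, each by a factor of at most $r$, and both numbers are known, the ratio is $rF(\Gamma/r)$ up to an additive 5, for an explicit function $F$. This is asymptotic to $\sqrt{2\Gamma r}$ when $\Gamma=o(r)$. In contrast, an algorithm that is given only the predictions can achieve $O(r)$, but not $o(r)$, even if just one prediction is wrong.

**2012 ACM Subject Classification** Theory of computation → Online algorithms

**Keywords and phrases** Online problem, Simple Knapsack, Bounded Predictions, Budgeted Uncertainty

## 1 Introduction

In the Online Simple Knapsack problem, items arrive one at a time, and each must be packed into a knapsack of capacity 1 or rejected for good. The gain is the total size packed. The *competitive ratio* of an algorithm is the worst-case quotient of the optimal gain and its own. No deterministic algorithm has a bounded ratio [13]: a tiny first item must be packed because it may be the only one, and it then keeps out an item of size 1.

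Gehnen, Lotze and Rossmanith [10] remove this obstacle by announcing all items in advance, up to a known relative error $\delta$. Each size then lies in an interval whose endpoints differ by a factor of at most $r=\frac{1+\delta}{1-\delta}$. The competitive ratio becomes finite, but it grows linearly with $r$.

A common error bound has to be set by the worst prediction. Consider a carrier who fills a van along a fixed route. Most customers have weighed their freight, some have estimated it, and one or two have hardly any idea. A single bound describes this situation as though nobody had any idea.

It is not clear that a finer description helps. In the classical counterexample, one item of unknown size defeats every algorithm, so one bad prediction might be as harmful as many. We therefore ask: *how many predictions have to be bad, and how bad, to force a given competitive ratio?*

## 2 Problem Definitions and Notation

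An instance consists of predictions $P=(p_1,\dots,p_n)$ with $0<p_i\le1$ and sizes $x_i\in[p_i,1]$. As in [10], where it is written $x_i^-$, a prediction is the least possible size of its item. It is *wrong* if $x_i\ne p_i$. An algorithm receives $P$ first and must pack or reject item $i$ when $x_i$ is revealed. It is $c$-competitive if $\mathrm{OPT}\le c\cdot\mathrm{ALG}$ on every admissible instance. All algorithms are deterministic.

▶ **Definition 1** (Uneven distortion). *A* profile *is a nonincreasing infinite sequence $\mathbf r=(r_1,r_2,\dots)$ of reals $r_j\ge1$. A* labeling *of a set of items is an injective map $\sigma$ from these items to the positive integers such that $x_i\le r_{\sigma(i)}p_i$. An instance is admissible if its items have a labeling.*

- *In the **labeled** problem, the algorithm is given $\mathbf r$, $P$ and a labeling in advance.*
- *In the **unlabeled** problem, it is given only $\mathbf r$ and $P$.*

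*The infima of the achievable competitive ratios are denoted by $c_{\rm lab}(\mathbf r)\le c_{\rm unl}(\mathbf r)$.*

For a constant profile, both problems are the problem of [10]. For an integer $\Gamma\ge1$, the *budget profile* consists of $\Gamma$ copies of $r$ followed by ones. We write $c(r,\Gamma)$ for its unlabeled ratio. This is the problem of [10] with the promise that at most $\Gamma$ predictions are wrong.

Our answers are expressed through the following quantities.

▶ **Definition 2.** *For a profile $\mathbf r$ and $\lambda>0$, let $q_j=1/r_j$ if $r_j\le\lambda$, and $q_j=0$ otherwise. Define*
$$H(\lambda)=\sum_{j\ge1}\prod_{l\le j}(1-q_l)\in[0,\infty],\qquad \Lambda=\inf\{\lambda>0 : r_1H(\lambda)\le\lambda^2\}.$$
*The* Hirsch index *[11] of the profile is $h=\max\{j: r_j\ge j\}$.*

Since $H$ is nonincreasing, $r_1H(\lambda)\le\lambda^2$ holds for every $\lambda>\Lambda$ and fails for every $\lambda<\Lambda$. From $H(r_1)\le r_1-1$ we get $\Lambda\le r_1$. A constant profile has $\Lambda=r$. The budget profile has $H(\lambda)=\Gamma$ for $1\le\lambda<r$, and hence $\Lambda=\sqrt{r\min\{r,\Gamma\}}$.

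Given $\lambda$, we write $g$ for the number of indices $j$ with $r_j>\lambda$. If $H(\lambda)$ is finite, then so is $g$, and
$$H(\lambda)=g-1+\Phi_g,\qquad\text{where}\quad \Phi_g=\sum_{k\ge0}\ \prod_{l=g+1}^{g+k}\Bigl(1-\frac1{r_l}\Bigr).$$

▶ **Definition 3.** *Let $\gamma_0=-\ln(\sqrt3-1)\approx0.312$, and define*
$$F(\gamma)=\begin{cases}\sqrt{2(1-e^{-\gamma})}&\text{if }0<\gamma\le\gamma_0,\\[2pt] \text{the } f\in[\sqrt3-1,1]\text{ with } f^2+2f-2-\ln f=\gamma&\text{if }\gamma_0\le\gamma\le1,\\[2pt] 1&\text{if }\gamma\ge1.\end{cases}$$

The expression $f^2+2f-2-\ln f$ increases strictly from $\gamma_0$ to $1$ on the given interval, so $F$ is well defined and continuous.

## 3 Related Work and Our Contributions

The closest work is that of Gehnen, Lotze and Rossmanith [10], whose model follows work on scheduling by Azar, Leonardi and Touitou [1]. In our notation, they prove a tight ratio of 2 for $1<r\le4/3$, and beyond that an upper bound of $(r+\sqrt{r^2+4r})/2<r+1$, with refinements on certain intervals.

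Their Theorem 14 gives a lower bound of $\sqrt{(k+2)r}$ for $r\ge(k+1)^2/(k+2)$. As it uses only $k+3$ items, it implicitly shows that a ratio of order $\sqrt{\Gamma r}$ is unavoidable with $4\le\Gamma\le r$ wrong predictions. Our adversaries build on this construction. They also build on their Theorem 15, in which an item with a small prediction is inflated only if nothing has been packed. Our algorithm uses two of their observations: one large prediction settles an instance, and greedy packing succeeds unless an item is very large.

Balabán et al. [4] study the corresponding problem with an additive error bound, again common to all items. Other kinds of predictions for knapsack problems appear in [7, 8, 9, 12, 15]. Limiting the number of deviating values is the budgeted uncertainty of Bertsimas and Sim [5], which Monaci, Pferschy and Serafini [14] study for the offline knapsack problem. Azar, Panigrahi and Touitou [3] count outliers separately in their error measure for online graph problems. Algorithms that do not know the distortion were studied for scheduling in [2]. A randomized algorithm is 2-competitive without any predictions [6], which is why we consider deterministic ones.

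To our knowledge, the dependence of the ratio on the individual error bounds has not been studied, and no upper bound of $o(r)$ was known even for one wrong prediction. Table 1 lists our main results.

**Table 1** Bounds on the deterministic competitive ratio. Here $\varphi=(1+\sqrt5)/2$.

| Setting | Lower bound | Upper bound | Theorems |
|---|---|---|---|
| Any profile, labeled | $\Lambda$ | $\Lambda+1$ | 13, 8 |
| Any profile, unlabeled | $\Lambda$ | $\sqrt2\,\Lambda+1$ | 13, 9 |
| Budget profile, labeled | $\sqrt{r\min\{r,\Gamma\}}$ | $\sqrt{r\min\{r,\Gamma\}}+1$ | 13, 8 |
| Budget profile, unlabeled | $rF(\Gamma/r)-2$ | $rF(\Gamma/r)+5$ | 14, 10 |
| Only $P$ given, errors at most $r$ | $r/3$ for arbitrarily large $r$, even if $\Gamma=1$ | $1+\varphi r$ | 16, 12 |

By Lemma 4, $\Lambda$ lies between $0.79\sqrt{r_1h}$ and $1.42\sqrt{r_1h}$. Up to a constant factor, the competitive ratio is therefore *the geometric mean of the largest error bound and the Hirsch index of all error bounds*. It is $\Theta(\sqrt r)$ for one bad prediction, $\Theta(r^{3/4})$ for the profile $r_j=\max\{1,r/j\}$, and $\Theta(r)$ for the constant profile. Since $F(\gamma)<1$ for $\gamma<1$, an adversary needs $(1-o(1))r$ wrong predictions to force a ratio of $(1-o(1))r$ as $r\to\infty$.

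Our bounds are most informative for large distortion. They do not close the gaps that [10] leaves for constant profiles.

Section 4 collects the tools and an algorithmic template. Sections 5 and 6 contain the upper and lower bounds, and Section 7 lists open problems.

## 4 Structural Observations

We begin by relating $\Lambda$ to the Hirsch index.

▶ **Lemma 4.** *Every profile satisfies $\sqrt{(1-1/e)\,r_1h}\le\Lambda\le\sqrt{2r_1h}$.*

**Proof.** Let $\lambda=\sqrt{2r_1h}$. If $r_1\le2h$, then $\Lambda\le r_1\le\lambda$. Otherwise $\lambda>2h\ge h+1>r_{h+1}$, so $q_l>1/(h+1)$ for all $l>h$. Then
$$H(\lambda)\le h+\sum_{k\ge1}\Bigl(\frac h{h+1}\Bigr)^k=2h,$$
and again $\Lambda\le\lambda$.

Now let $\lambda<\sqrt{(1-1/e)r_1h}$. Since $h\le r_1$, we have $\lambda<r_1$ and $q_1=0$. Also $q_l\le1/h$ for $l\le h$. Hence
$$H(\lambda)\ge\sum_{j=1}^h(1-1/h)^{j-1}\ge(1-1/e)h>\lambda^2/r_1,$$
so $\lambda\le\Lambda$. ◀

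The next lemma describes both nontrivial pieces of $F$ by one formula.

▶ **Lemma 5.** *Let $0<\gamma<1$, $f=F(\gamma)$ and $\tau=\min\{\gamma,-\ln f\}$. Then $0<\tau\le\gamma_0$,*
$$f^2=2(1-e^{-\tau})+\gamma-\tau,\qquad\text{and}\qquad \tau\le\gamma\le f^2\le f\le e^{-\tau}.$$

**Proof.** If $\gamma\le\gamma_0$, then $f\le\sqrt3-1\le e^{-\gamma}$, so $\tau=\gamma$. Otherwise $0<-\ln f\le\gamma_0<\gamma$, so $\tau=-\ln f$. In both cases the identity is Definition 3. It implies $\gamma\le f^2$, because $2(1-e^{-\tau})\ge\tau$ on $[0,\ln2]$. The other inequalities are immediate. ◀

Our algorithms reject an item only if its size plus certain later predictions is small. The following lemma bounds the total size of such a sequence.

▶ **Lemma 6.** *Let $a_1,\dots,a_k$ be distinct labels greater than $g$, and let $u,z_1,\dots,z_k\ge0$ satisfy $z_i+\sum_{j>i}z_j/r_{a_j}\le u$ for all $i$. Then $\sum_i z_i\le u\,\Phi_g$.*

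**Proof.** Define the *value* of a label sequence $(b_1,\dots,b_m)$ as $\sum_{j=1}^m\prod_{l<j}(1-1/r_{b_l})$. Prepending a label $b$ changes a value $V$ to $1+(1-1/r_b)V$. Since the profile is nonincreasing, a termwise comparison shows that distinct labels greater than $g$ have value at most $\Phi_g$.

We show by induction on $k$ that $\sum_i z_i\le uV$ for the value $V$ of some sequence of distinct labels from $a_1,\dots,a_k$. For $k=0$, take the empty sequence. For $k>0$, the first $k-1$ numbers satisfy the hypothesis with $u-z_k/r_{a_k}$ in place of $u$. Thus
$$\sum_i z_i\le z_k+(u-z_k/r_{a_k})V$$
for the value $V$ of a sequence that avoids $a_k$. The right side is affine in $z_k\in[0,u]$, so it is at most $u\max\{V,\,1+(1-1/r_{a_k})V\}$. Both terms are values of suitable sequences. ◀

We now describe the template. Fix $\lambda>0$ and let $t=1/(\lambda+1)$, so that $1-t=\lambda t$. Item $j$ is *blocking* if $x_j>1-t$, and *risky* if $r_1p_j>1-t$. Every blocking item is risky.

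A *threat rule* selects, once $x_1,\dots,x_i$ are known, a set $T_i$ of risky items after $i$. Its total prediction must be at least the total prediction of the blocking items after $i$. This is required only on admissible instances in which all predictions are below $t$.

**Algorithm 1** Template for a parameter $\lambda$ and a threat rule.

```
1: if p_j ≥ t for some j then
2:     Pack only item j. END
3: for i = 1, ..., n do
4:     Reveal x_i and compute T_i.
5:     G_i := total prediction of the items after i that are not in T_i
6:     if T_i is empty or x_i + G_i ≥ t then
7:         Pack item i and every later item that fits. END
8:     Reject item i.
```

If line 2 is not reached, line 7 is reached in some step $s$, since $T_n$ is empty. We call the items before $s$ *skipped* and write $tW$ for their total size. Every skipped item $i$ satisfies $T_i\neq\emptyset$ and $x_i+G_i<t$. If line 2 is reached, we set $W=0$.

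▶ **Lemma 7.** *If $r_1W\le\lambda^2$ on an instance, then Algorithm 1 satisfies $\mathrm{OPT}\le(\lambda+1)\mathrm{ALG}$ on it.*

**Proof.** A gain of $t$ suffices, so assume $\mathrm{ALG}<t$. Then line 7 is reached, and every non-blocking item after $s$ fits and is packed. These items have total size at least $G_s$. Hence $x_s+G_s<t$, and so $T_s$ is empty. As predictions are positive, no item after $s$ is blocking, and all items from $s$ on are packed.

If $s=1$, this is optimal. Otherwise $T_{s-1}\ne\emptyset$, so a risky item is packed and $\mathrm{ALG}>\lambda t/r_1$. Therefore
$$\frac{\mathrm{OPT}}{\mathrm{ALG}}\le1+\frac{tW}{\mathrm{ALG}}\le1+\frac{r_1W}{\lambda}\le1+\lambda.\qquad◀$$

## 5 Upper Bounds

By Lemma 7, it suffices to choose a threat rule and bound $W$. In doing so, we may assume that all predictions are below $t$ and that $s>1$.

▶ **Theorem 8.** *Every profile satisfies $c_{\rm lab}(\mathbf r)\le\Lambda+1$.*

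**Proof.** Let $\lambda>\Lambda$ and $T_i=\{j>i: r_{\sigma(j)}p_j>1-t\}$. This set consists of risky items and contains all later blocking items, so it defines a threat rule. Since $p_j<t$, its members have $r_{\sigma(j)}>\lambda$, that is, labels at most $g$.

As $T_{s-1}\ne\emptyset$, at most $g-1$ skipped items have a label at most $g$. Each is smaller than $t$. Items with larger labels belong to no $T_i$ and satisfy $x_j/r_{\sigma(j)}\le p_j$. The skipped ones among them thus satisfy the hypothesis of Lemma 6 with $u=t$. We obtain
$$W\le g-1+\Phi_g=H(\lambda)\le\lambda^2/r_1.$$
Now let $\lambda$ decrease to $\Lambda$. ◀

Without labels, the algorithm counts how many large errors may still occur. Let $o_i$ be the least number of labels from $\{1,\dots,g\}$ that a labeling of the first $i$ items can use. The *counting rule* lets $T_i$ consist of the $g-o_i$ risky items after $i$ with the largest predictions, or of all risky items after $i$ if there are fewer.

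This is a threat rule. A blocking item has $x_j/p_j>\lambda$, so every labeling of the instance gives it a label at most $g$. Hence at most $g-o_i$ items after $i$ are blocking.

Write $T=T_1$. Since items $1$ and $s-1$ are skipped,
$$|T|\le g,\qquad \sum_{j\notin T}p_j\le x_1+G_1<t,\qquad o_{s-1}\le g-1. \tag{1}$$

▶ **Theorem 9.** *Every profile satisfies $c_{\rm unl}(\mathbf r)\le\sqrt2\,\Lambda+1$.*

**Proof.** Use the counting rule with $\lambda>\sqrt2\,\Lambda$. By (1), the skipped items have a labeling that uses at most $g-1$ labels from $\{1,\dots,g\}$. At most $2g-1$ skipped items have such a label or belong to $T$, and each is smaller than $t$.

The other skipped items are also smaller than $t$, and their predictions sum to less than $t$. List their sizes, and prepend the number $t$ with an unused label greater than $g$. This list satisfies the hypothesis of Lemma 6 with $u=2t$. These items therefore have total size at most $2t\Phi_g-t$. Altogether,
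$$W\le(2g-1)+(2\Phi_g-1)=2H(\lambda)\le2H(\lambda/\sqrt2)\le\lambda^2/r_1.\qquad◀$$

The factor 2 in this proof arises because an unidentified error can be used twice. It first serves as a threat that makes the algorithm skip a correctly predicted item. Later it is spent on inflating another skipped item. For the budget profile, we obtain a sharp bound by pairing these two uses.

▶ **Theorem 10.** *For all $r\ge1$ and integers $\Gamma\ge1$, we have $c(r,\Gamma)\le rF(\Gamma/r)+5$.*

**Proof.** Let $\gamma=\Gamma/r$ and $f=F(\gamma)$. Use the counting rule with $\lambda=rf+4$. If $\lambda\ge r$, then $g=0$ and nothing is skipped. So assume $\lambda<r$. Then $\gamma<1$, $g=\Gamma$, and $o_i$ is the number of wrong predictions among the first $i$ items.

We measure sizes and predictions in units of $t$. An item is then risky if and only if its prediction exceeds $\kappa=\lambda/r$, where $f<\kappa<1$. Let $E=\lfloor1/\kappa\rfloor$, and let $u_i$ be 1 minus the total prediction of the non-risky items after $i$. The sequence $(u_i)$ is nondecreasing and at most 1. We use three facts.

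**(a)** At most $\Gamma-o_i+E$ risky items follow a skipped item $i$, since each one outside $T_i$ contributes more than $\kappa$ to $G_i<1$.

**(b)** At most $E$ risky items lie outside $T$, by (1).

**(c)** A skipped item $i$ has $x_i<1-G_i\le u_i$. If it is not risky, then $u_i-u_{i-1}=p_i\ge x_i/r$.

*Pairing the skipped items.* We distribute the skipped items over $2\Gamma$ slots.

- Those in $T$ go, one per slot and in order of arrival, into the *last* slots of $A_1,\dots,A_\Gamma$.
- Those outside $T$ with wrong predictions go, one per slot and in order of arrival, into the *first* slots of $B_1,\dots,B_{\Gamma-1}$.
- All others go into one slot $B_0$.

By (1), there are enough slots, and the content of each slot has size less than 1.

For $1\le j\le\Gamma-1-E$, pair $A_j$ with $B_{j+E}$, unless the latter holds a risky item. Write the number of pairs as $\Gamma-M$, so that $2M$ slots are unpaired. By (b), $M\le1+2E\le3/f$.

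Suppose that paired slots $A_j$ and $B_{j+E}$ hold items $a$ and $b$. We claim that $a$ arrives before $b$. Otherwise the $\Gamma-j+1$ risky items in $A_j,\dots,A_\Gamma$ all follow $b$. But $o_b\ge j+E$, so (a) allows only $\Gamma-j$ of them.

*Bounding one pair.* Fix $\mu\in[1,2]$ and let $\psi(v)=\max\{0,\,2-\mu/v\}$, which is nondecreasing for $v>0$. A pair with an empty slot has size at most $1\le\mu$. For a pair holding items $a$ and $b$, put $y=u_b-x_b/r$. By (c),
$$\kappa<x_a<u_a\le u_{b-1}\le y\le1\qquad\text{and}\qquad x_b<u_b\le y+1/r .$$
For every $z\in[0,y]$ we have $y+z\le\mu+z\psi(y)$, because this inequality is affine in $z$ and holds at both endpoints. Taking $z=\min\{x_b,y\}$ gives
$$x_a+x_b\le y+z+\frac1r\le\mu+\frac1r+x_b\,\psi(y)\le\mu+\frac1r+r\int_y^{u_b}\psi(v)\,dv .$$

*Summing up.* Each interval $[y,u_b]$ lies in $[u_{b-1},u_b]$ and in $[f,1]$. In particular, these intervals have disjoint interiors. Hence
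$$W\le(\Gamma-M)\Bigl(\mu+\frac1r\Bigr)+2M+r\int_f^1\psi\ \le\ r\Bigl(\mu\gamma+\int_f^1\psi\Bigr)+\gamma+\frac{3(2-\mu)}f .$$

If $\gamma\le\gamma_0$, choose $\mu=2e^{-\gamma}$. Then $\psi$ vanishes below $e^{-\gamma}\ge f$, the integral equals $2(1-e^{-\gamma})-\mu\gamma$, and $2-\mu=f^2$.

If $\gamma>\gamma_0$, choose $\mu=1$. Since $f\ge\sqrt3-1$, the integral equals $2(1-f)+\ln f$, and $2-\mu\le2f^2$.

In both cases $\mu\gamma+\int_f^1\psi=f^2$ by Definition 3. With $\gamma\le f$ from Lemma 5, we conclude that $W\le rf^2+7f\le\lambda^2/r$. ◀

So far, a correct prediction has been the lower end of its interval. A square-root bound also holds if most items take another announced value, such as the midpoint, and errors go in both directions.

▶ **Theorem 11.** *Suppose that $x_i\le rp_i$ for all $i$. Suppose also that the algorithm is given $r$, $\Gamma$, $P$ and a nominal value for each item, and that at most $\Gamma$ sizes differ from their nominal values. Then a ratio of $\sqrt{(2\Gamma+1)r}+1$ is achievable.*

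**Proof.** Run Algorithm 1 with $r_1=r$, with $\lambda=\sqrt{(2\Gamma+1)r}$, and with $T_i$ the set of all risky items after $i$. Change the definition of $G_i$: take the items after $i$ of nominal value at most $1-t$, drop the $\Gamma$ with the largest values (all, if there are fewer), and add up the remaining nominal values.

The non-blocking items after $s$ still have total size at least $G_s$, so the proof of Lemma 7 applies. Every skipped item is smaller than $t\le1-t$. At most $\Gamma$ skipped items differ from their nominal values, and at most $\Gamma$ were dropped from $G_1$. The others have total size at most $x_1+G_1<t$. Thus $W\le2\Gamma+1=\lambda^2/r$. ◀

Our last algorithm needs no information about the errors. Theorem 16 shows that its linear growth is then unavoidable.

▶ **Theorem 12.** *There is an algorithm that is given only $P$ and, for every $r\ge1$, is $(1+\varphi r)$-competitive on the instances with $x_i\le rp_i$ for all $i$.*

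**Proof.** Call $i$ *safe* if $p_j\le\varphi(p_i+\dots+p_{j-1})$ for all $j>i$. The index $n$ is safe. The algorithm waits for the first safe index $s$ and packs greedily from there.

We claim that $p_1+\dots+p_{i-1}\le\varphi p_i$ holds for $i=s$. It holds for $i=1$. Suppose that it holds for some $i<s$, and choose $j>i$ with $p_j>\varphi(p_i+\dots+p_{j-1})$. Then $j\le s$, since otherwise $s$ would not be safe. Moreover,
$$p_1+\dots+p_{j-1}\le(\varphi+1)(p_i+\dots+p_{j-1})<\frac{\varphi+1}{\varphi}\,p_j=\varphi p_j .$$
Repeating this step proves the claim.

If all items from $s$ on are packed, the claim gives $\mathrm{OPT}\le\mathrm{ALG}+\varphi rp_s\le(1+\varphi r)\mathrm{ALG}$. Otherwise, let $j$ be the first of them that does not fit, and let $w$ be the load at that moment. Since $s$ is safe, $x_j\le\varphi rw$. Hence $1<w+x_j\le(1+\varphi r)w$. ◀

## 6 Lower Bounds

In the first two constructions, we scale all sizes so that the knapsack has capacity $\lambda$. Certain items, called *large*, can be revealed with size $\lambda$. If the algorithm packs an early item, the adversary uses them to hold its gain to 1. If it waits for the last item, the adversary has by then shown it much more than that item is worth.

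▶ **Theorem 13.** *Every profile satisfies $c_{\rm lab}(\mathbf r)\ge\Lambda$.*

**Proof.** It suffices to force a ratio of $\lambda$ for every $1<\lambda<\Lambda$. Such a $\lambda$ satisfies $\lambda<r_1$ and $H(\lambda)>\lambda^2/r_1$.

Let $z_j=\prod_{l<j}(1-q_l)$, so that $\sum_{j\ge2}z_j=H(\lambda)$. Let $n\ge2$ be the least index with $z_2+\dots+z_n\ge\lambda^2/r_1$. Choose $z\in(0,z_n]$ with
$$z_2+\dots+z_{n-1}+z=\lambda^2/r_1 .$$

We name the items by their labels and present them in the order $n,n-1,\dots,1$. Item $n$ has prediction and size $z$. An item $j<n$ is *large*, with prediction $\lambda/r_j$, if $r_j>\lambda$. Otherwise it is *small*, with prediction $z_j/r_j$. Item 1 is large.

While the knapsack is empty, each item $j$ with $1<j<n$ is revealed with size $z_j$. This is admissible for a small item by definition, and for a large one because then $z_j=1\in[\lambda/r_j,\lambda]$.

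**Case 1: The first item packed is some $j\ge2$.** All later large items are revealed with size $\lambda$ and do not fit. All later small items are revealed as predicted. Their total size is
$$\sum_{l<j}q_lz_l=\sum_{l<j}(z_l-z_{l+1})=1-z_j .$$
The algorithm gains at most 1, while item 1 alone has size $\lambda$.

**Case 2: Items $n,\dots,2$ are rejected.** Item 1 is revealed with size $\lambda/r_1$, which bounds the gain. The rejected items have total size $\lambda^2/r_1<\lambda$ and fit together. The ratio is again at least $\lambda$. ◀

The next adversary alternates between large and small items. Each large item that passes frees one error, which is spent on inflating the following small item.

▶ **Theorem 14.** *For all $r\ge1$ and integers $\Gamma\ge1$, we have $c(r,\Gamma)\ge rF(\Gamma/r)-2$.*

**Proof.** For $\Gamma\ge r$, Theorem 13 gives a bound of $r$. So let $\gamma=\Gamma/r<1$, take $f$ and $\tau$ from Lemma 5, and put $\lambda=rf-1$. We may assume $\lambda>2$, and hence $r>3$, since the claim is trivial otherwise. Define
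$$\kappa=\lambda/r=f-1/r,\qquad \rho=1-1/r,\qquad m=\lceil r\tau\rceil .$$
Then $1\le m\le\Gamma$. From $\ln\rho\ge-1/(r-1)$ and $\tau<1/2$ we get
$$\rho^{m-1}>\rho^{r\tau}\ge e^{-\tau}\Bigl(1-\frac{\tau}{r-1}\Bigr)\ge f-\frac1r=\kappa .$$

The algorithm is given the following predictions, in this order:

1. an *opening* item $\rho^{m-1}-\kappa$;
2. a *large* item $\rho^{m-1}$;
3. for $k=m-1,\dots,1$, a *large* item $\rho^k$ followed by a *small* item $\rho^{k-1}/r$;
4. $\Gamma-m$ *large* items with prediction 1;
5. a final *large* item $\kappa$.

There are $\Gamma+1$ large items. Each has prediction at least $\kappa$ and may thus be revealed with size $\lambda$. While the knapsack is empty, small items are revealed with $r$ times their prediction, and all other items as predicted. Note that the last $k$ small items have total prediction $1-\rho^k$.

**Case 1: The opening item is packed.** The $\Gamma$ large items before the final one are revealed with size $\lambda$, and all other items as predicted. The optimum is $\lambda$, and the gain is at most
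$$(\rho^{m-1}-\kappa)+(1-\rho^{m-1})+\kappa=1.$$

**Case 2: The first item packed is neither the opening nor the final item.** All later large items are revealed with size $\lambda$, and all later small items as predicted. If $j$ small items have appeared so far, then so have at least $j+1$ large items. At most $\Gamma-j$ large items remain, so at most $\Gamma$ predictions are wrong.

The packed item has size $\rho^k$, where $k$ is the number of small items still to come. The gain is thus at most 1, while the optimum is $\lambda$.

**Case 3: All items before the final one are rejected.** Only $m-1$ predictions are wrong, and the gain is at most $\kappa$. The total size of the instance is
$$S=2\rho^{m-1}+\sum_{k=1}^{m-1}(\rho^k+\rho^{k-1})+\Gamma-m=2r(1-\rho^m)+\Gamma-m-(1-\rho^{m-1}).$$
We have $\rho^m\le e^{-m/r}$ and $1-\rho^{m-1}\le(m-1)/r\le\tau\le f$. The function $2(1-e^{-v})-v$ increases on $[0,\ln2]$, and $\tau\le m/r\le\gamma_0+1/3<\ln2$. Lemma 5 therefore gives
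$$S\ge r\bigl(2(1-e^{-\tau})+\gamma-\tau\bigr)-f=rf^2-f=f\lambda\ge\kappa\lambda .$$
All sizes are at most 1, so the optimum is at least $\min\{S,\lambda-1\}$. As $\kappa<1$, the ratio is at least $\lambda-1=rf-2$. ◀

▶ **Corollary 15.** *Every profile satisfies $c_{\rm unl}(\mathbf r)\le\sqrt2\,c_{\rm lab}(\mathbf r)+1$. The factor $\sqrt2$ cannot be lowered, whatever the additive constant.*

**Proof.** The inequality follows from Theorems 9 and 13. For the budget profile with $\Gamma=1$ and $r\to\infty$, Theorem 8 gives $c_{\rm lab}\le\sqrt r+1$, while Theorem 14 gives $c_{\rm unl}\ge(1-o(1))\sqrt{2r}$. ◀

With a constant profile, knowing $r$ is worth at most a constant factor, by Theorems 12 and 13. With one wrong prediction, it makes the difference between $\sqrt r$ and $r$.

▶ **Theorem 16.** *Consider an algorithm that is given only $P$. For every $r_0\ge1$ there are an $r\ge r_0$ and an instance on which its ratio is at least $r/3$, although at most one prediction is wrong, and by a factor of at most $r$.*

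**Proof.** The capacity is 1 again. Choose $n$ with $2^n-1\ge r_0$, and let $p_i=2^{-i}/r_0$ for $1\le i\le n$. While the knapsack is empty, items are revealed as predicted.

**Case 1: The first item packed is some $k<n$.** Item $k+1$ is revealed with size 1, and all others as predicted. Put $r=1/p_{k+1}\ge r_0$. The optimum is 1, and the gain is at most $p_k+\sum_{j\ge k+2}p_j<3p_{k+1}=3/r$.

**Case 2: The first $n-1$ items are rejected.** All predictions are correct, and all items fit together. The ratio is at least $2^n-1\ge r_0$, so we take $r=r_0$. ◀

## 7 Open Problems

For the unlabeled problem, we determined the ratio up to an additive constant only for budget profiles and constant profiles. For other profiles a factor of $\sqrt2$ remains, and it would be interesting to find a common generalization of $\Lambda$ and $F$. We also do not know the analogue of $F$ for the two-sided errors of Theorem 11.

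Profiles can be defined for any problem with bounded predictions. Flow time scheduling [1, 2] is a natural place to ask again whether the largest distortion or the number of large distortions determines the competitive ratio.
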